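# A Sharp Speed Limit for Interactive Search under Drifting Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that finds items by asking yes-or-no questions needs fewer of them if it knows what its user likes, but tastes change. We study how fast they may change before the system falls behind a clairvoyant, who always uses the optimal decision tree for the current preferences. Questions come from an arbitrary fixed pool and are answered correctly. Searches for the $M$ items arrive as independent Poisson processes with exogenous rates, the reciprocal of each rate is $\kappa$-Lipschitz in time, and the system has a log of the past.

We prove that the critical speed is $\kappa=2$. For $\kappa<2$, a randomized algorithm that stores two timestamps per item is within a factor $C_\kappa$ of the clairvoyant in expectation, at every time and for every pool. For $\kappa\ge2$, no factor independent of $M$ holds for all pools. For $\kappa>2$, the optimal worst-case factor is $\Theta_\kappa(M^{1-2/\kappa})$, and no constant factor holds for all pools even on long-run average. For $\kappa\le1$, the optimal factor is $1+\Theta(\kappa^{1/3})$, uniformly in $M\ge3$. These upper bounds use exact optimization over trees. A polynomial-time version loses a further factor $O(\log M)$.

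## 1. Introduction

Large catalogs of films, songs, and products are browsed through menus. Each menu asks the user a question, and the menus together form a decision tree. A good tree keeps the items that the user is likely to want close to the root.

Wen et al. (2013) showed how to learn such a tree when the user's targets are drawn from a fixed distribution. They expected the approach to carry over to time-varying preferences, provided that these are exogenous, at the price of slower learning. We ask how much variation any method can tolerate.

The difficulty is that rising interest can be invisible. Suppose that a user's appetite for *Westerns* has been growing since the last one was watched, a year ago. The log looks the same as that of a user whose interest never grew. In a large catalog, some items are likely to be in this position. At any fixed speed of drift, every estimator can be forced to misjudge some item by a factor polynomial in the number of items (Section 6.1). Arguments that first estimate all preferences accurately are therefore unavailable.

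We model the searches for each item as an independent Poisson process, and measure drift by the speed $\kappa$ at which the item's mean time between searches changes. We compare the expected number of questions with that of a clairvoyant, who knows the current rates and may change its tree at every instant for free. All results assume correct answers and exogenous rates.

We make four contributions. First, for every $\kappa<2$, our algorithm *Hedged Search* is within a *constant factor* of the clairvoyant. The constant depends only on $\kappa$. The algorithm optimizes exactly over trees, and its greedy version runs in polynomial time with factor $O_\kappa(\log M)$. Second, the threshold is *sharp*. For $\kappa>2$, the same algorithm attains the optimal worst-case factor $\Theta_\kappa(M^{1-2/\kappa})$. Third, the same threshold governs *cumulative regret*, with the case $\kappa=2$ left open. Finally, for slow drift the optimal factor is $1+\Theta(\kappa^{1/3})$, with *no dependence on the number of items*.

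The main tool is a robustness theorem for decision trees. Independent estimates of the item probabilities suffice for a constant-factor policy if their means are not too large and they underestimate by a factor $r$ with probability $O(r^{-s})$, for some $s>1/2$. The exponent $1/2$ cannot be improved.

Section 2 gives the model and the main theorem, and Section 3 reviews earlier work. Section 4 presents the algorithms, which Section 5 analyzes. Section 6 proves the lower bounds, and Section 7 concludes.

## 2. Problem Setup and Notation

There are $M\ge2$ *items* $\mathcal I=\{1,\dots,M\}$ and a *question pool* $\mathcal Q$. A question is a subset of $\mathcal I$, and its answer says whether the *target item* belongs to it. Every two items are separated by some question. The *version space* is the set of items consistent with the answers so far.

A *policy* $T$ is a decision tree that asks questions until the version space is a singleton, and never asks one whose answer is already implied. It asks $N(T,i)$ questions when the target is $i$, so $1\le N(T,i)\le\min\{M-1,|\mathcal Q|\}$. For weights $w\in\mathbb R^M_{\ge0}$, we write $w(S)=\sum_{i\in S}w_i$ and
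$$N(T,w)=\sum_iw_iN(T,i),\qquad N^*(w)=\min_TN(T,w).$$

Searches for item $i$ arrive as a Poisson process on $\mathbb R$ with rate $\lambda_i(t)>0$, independently across items. A search at time $t$ thus has target $i$ with probability proportional to $\lambda_i(t)$. Constant rates give i.i.d. targets, as in Wen et al. (2013). The rates are *exogenous*: they may be random, but they are drawn before the searches. In upper bounds we condition on them.

**Definition 1.** *The rates have **speed** at most $\kappa$ if, for all $i,t,t'$,*
$$\left|\frac1{\lambda_i(t)}-\frac1{\lambda_i(t')}\right|\le\kappa\,|t-t'|.$$

The speed does not depend on the unit of time. When it is small, it is roughly the relative change allowed in a rate between two searches for that item.

A *learner* chooses a random policy $T_t$ from the *log*, which holds the times and targets of all searches before $t$.

**Definition 2.** *The **ratio** of a learner at speed $\kappa$ is the supremum of*
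$$\mathbb E[N(T_t,\lambda(t))]\,/\,N^*(\lambda(t))$$
*over all times $t$ and all rates of speed at most $\kappa$. The **minimax ratio** $\rho(\kappa,M)$ is the infimum of this quantity over learners, for the worst pool on $M$ items. The **$C$-scaled cumulative regret** is*
$$\mathbf{Reg}(\tau,C)=\int_0^\tau\mathbb E\big[N(T_t,\lambda(t))-C\,N^*(\lambda(t))\big]\,dt.$$

The regret is the expected number of questions asked during $[0,\tau]$, minus $C$ times the clairvoyant's. It is nonpositive when $C$ is at least the ratio.

**Theorem 1.** *The minimax ratio satisfies*
$$\rho(\kappa,M)=\begin{cases}1+\Theta(\kappa^{1/3})&0<\kappa\le1,\ M\ge3,\\ O_\kappa(1)&\kappa<2,\\ \Omega(\log M)\text{ and }O(\log^2M)&\kappa=2,\\ \Theta_\kappa(M^{1-2/\kappa})&\kappa>2.\end{cases}$$
*One learner attains the upper bounds in the last three cases. It stores two timestamps per item and does not know $\kappa$. Its polynomial-time version loses a further factor $O(\log M)$.*

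*Moreover, for every $\kappa>2$ and every $C\geq 1$, there are a pool and exogenous random rates of speed at most $\kappa$ for which every learner has $\mathbf{Reg}(\tau,C)=\Omega(\tau)$.*

The upper bounds are Theorems 3 and 4. The lower bounds are Theorems 5 and 6.

## 3. Related Work

For known preferences, *generalized binary search* (GBS) asks the question that splits the weight of the version space most evenly (Dasgupta, 2005; Golovin & Krause, 2011). After small weights are rounded up, it is an $O(\log M)$-approximation (Kosaraju et al., 1999). A factor $o(\log M)$ is NP-hard to obtain (Chakaravarthy et al., 2011).

For unknown fixed preferences, Wen et al. (2013) prove sublinear regret by waiting until every estimation error is below the smallest item probability. Cuong et al. (2016) bound the cost of a wrong prior by an additive term proportional to its $\ell_1$ error times the maximum depth. Under drift the errors do not vanish, so neither argument gives a ratio independent of $M$.

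Cube-root rates are familiar in learning under drift (Barve & Long, 1997; Long, 1999), but they grow with the dimension. For instance, estimating a distribution on $M$ items that moves by $\Delta$ per step in total variation has minimax error $\Theta((M\Delta)^{1/3})$ (Mazzetto & Upfal, 2023). Online linear optimization competes with a fixed tree, even with an approximation oracle (Kakade et al., 2009; Hazan et al., 2018), or charges for the movement of the comparator (Zinkevich, 2003).

Constant ratios are classical for special pools. With questions "is it item $i$?", policies are lists, and move-to-front is within a constant of the best list for i.i.d. targets (Rivest, 1976; Chung et al., 1988). It also competes with offline lists that pay for rearrangements (Sleator & Tarjan, 1985). With unrestricted questions, interval coding uses the time since the last occurrence (Elias, 1987). We are not aware of a comparable guarantee for arbitrary pools under drift, or of an earlier threshold in the speed.

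We borrow several ingredients. Estimating a rate from the $k$-th most recent request is the idea of LRU-$K$ (O'Neil et al., 1993). Running procedures side by side and restarting them go back to Levin (1973) and Luby et al. (1993). Doubling budgets are standard in latency problems (Blum et al., 1994). Lemma 2 combines the rounding of Kosaraju et al. with Dasgupta's pair potential, and compares tails as in Navidi et al. (2020). Lemma 5 is in the spirit of the competitive optimality of codes (Cover, 1991). The weights $1/j^2$ in Theorem 5 are the known hard case for move-to-front (Gonnet et al., 1981).

## 4. Hedged Search

Our learner does not commit to one tree. It runs several *threads*, which are adaptive questioning procedures that may stop without finding the target.

**Lemma 1.** *Given threads with shares $p_m>0$ and $\sum_mp_m\le1$, there is a policy $T$ such that $N(T,i)\le n/p_m$ whenever the first $n$ questions of thread $m$ identify $i$.*

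*Proof.* Schedule the $n$-th question of thread $m$ at time $n/p_m$. At most $\sum_{m'}p_{m'}n/p_m\le n/p_m$ questions are scheduled by then. Supply implied answers without asking, and stop once the target is identified. If all threads end earlier, finish arbitrarily. □

The threads build their trees with the following subroutine.

**Definition 3.** *For $\alpha\ge1$, an **$\alpha$-oracle** is a deterministic map from weights $u\ge0$ and a budget $B>0$ to a policy $T=\mathtt{Tree}(u,B)$ such that, for every policy $T'$,*
$$u(\{i:N(T,i)>\alpha B\})\le2\sum_iu_i\Big(\mathbb 1\{N(T',i)>B\}+\frac1M\Big).\tag{1}$$

Let $L=\lceil\log_2M\rceil$. For $m=0,\dots,L$, we use the shares
$$p_m=\frac15\left(\frac1{(m+1)^2}+\frac1{L+1}+\frac1{(L+1-m)^2}\right),\tag{2}$$
which sum to less than one.

---

**Algorithm 1** Hedged search.

**Input:** Estimates $\hat\lambda_i>0$ and an $\alpha$-oracle.

Round each $\hat\lambda_i$ down to an integer power of four, $w_i$. Combine threads $m=0,\dots,L$ by Lemma 1 with the shares (2).

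Thread $m$ sets $g=2^m$ and draws independent uniform labels $c_i\in\{0,1\}$ and $b_i\in\{1,\dots,g\}$ for all items. It then runs *phases* $B=1,2,4,\dots,2^L$. Phase $B$ performs these steps for $c=0$ and for $c=1$:

1. Call item $i$ a *suspect* if $c_i=c$. Set $u_i=w_i$ for suspects and $u_i=w_i/g^2$ for the other items.
2. Follow $\mathtt{Tree}(u,B)$ for up to $\alpha B$ questions. Let $D$ be the set of items whose depth in this tree exceeds $\alpha B$.
3. For each *batch* $b=1,\dots,g$, set
$$v_i=u_i\,\mathbb 1\{i\in D\}\,\mathbb 1\{c_i\ne c\text{ or }b_i=b\}$$
and follow $\mathtt{Tree}(v,B/g)$ for up to $\alpha B/g$ questions.

Every tree is built for the full item set and followed from its root.

---

Thread $m$ serves the items that are underestimated by a factor $g^2$. Step 2 clears those that are easy to find anyway. Step 3 gives each batch of the remaining suspects a turn at $g^2$ times their relative weight. During that turn, the oracle cannot tell an underestimated suspect from a correctly estimated non-suspect.

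### 4.1. Algorithm HS\*

Let $a_{i,k}$ be the time elapsed since the $k$-th most recent search for $i$. We use the estimates
$$\hat\lambda_i=(a_{i,1}\,a_{i,2})^{-1/2}.\tag{3}$$
Algorithm $\mathtt{HS}^*$ is Algorithm 1 with these estimates and the oracle that minimizes $u(\{i:N(T,i)>B\})$ over all policies. This is a $1$-oracle, though not an efficient one.

### 4.2. Algorithm HS

Algorithm $\mathtt{HS}$ uses the following greedy oracle instead. It makes $O(M\log M)$ oracle calls per search, so it runs in time polynomial in $M$ and $|\mathcal Q|$.

**Lemma 2.** *GBS with weights $\bar u_i=u_i+u(\mathcal I)/M^2$ is a $(22\ln M)$-oracle.*

*Proof.* Inequality (1) is trivial if $u=0$ or $B<1$, so assume otherwise. Consider an internal node of the greedy tree with version space $U$. Let $\sigma(U)$ be the $\bar u$-weight of the lighter side of its split, which is the largest among all questions. Let $\Psi(U)$ be the sum of $\bar u_i\bar u_j$ over unordered pairs of distinct items in $U$. Call the node *hard* if
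$$\sigma(U)\,\bar u(U)<\Psi(U)/(2B).$$

At a node that is not hard, the question separates pairs of total weight at least $\sigma(U)\bar u(U)/2\ge\Psi(U)/(4B)$. We have $\Psi(\mathcal I)\le2u(\mathcal I)^2$, and $\Psi(U)\ge u(\mathcal I)^2/M^4$ at every internal node. A path without hard nodes therefore has length at most $1+4B\ln(2M^4)\le22B\ln M$.

Now let $U$ be hard. For any item $h$, every pair contains an item other than $h$, so $\Psi(U)\le\bar u(U)\,\bar u(U\setminus\{h\})$. Hence
$$B\sigma(U)<\tfrac12\,\bar u(U\setminus\{h\})\quad\text{for all }h\in\mathcal I.\tag{4}$$
Follow $T'$ for up to $\lfloor B\rfloor$ questions, always taking the answer that is heavier in $U$. The items of $U$ that leave this path weigh at most $B\sigma(U)$. If the path reached a leaf $h$, all of $U\setminus\{h\}$ would have left it, contradicting (4). So the items that stay have $N(T',i)>B$, and by (4) they carry at least half the weight of $U$.

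The topmost hard nodes have disjoint version spaces, which contain every item of depth above $22B\ln M$. Those items thus weigh at most $2\bar u(\{i:N(T',i)>B\})$. This implies (1). □

### 4.3. Algorithm CE

For slow drift, a single tree is enough. Algorithm $\mathtt{CE}_k$ sets $w_i=k/a_{i,k}$ and uses a policy that minimizes $N(T,w)$. It is the certainty-equivalent rule of Wen et al. (2013), with a separate window for each item.

## 5. Analysis

We first analyze Algorithm 1 for general noisy estimates, and then show that timestamps provide such estimates.

### 5.1. Search with Noisy Estimates

**Theorem 2.** *Let $A_0\ge1$, $s>0$, and $\lambda\in\mathbb R^M_{>0}$. Suppose that the estimates $\hat\lambda_i>0$ are independent and that*
$$\mathbb E\hat\lambda_i\le A_0\lambda_i,\qquad\mathbb P(\hat\lambda_i\le\lambda_i/r)\le A_0r^{-s}\quad\text{for all }r\ge1.$$
*Then, for every pool, the policy $T$ of Algorithm 1 satisfies*
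$$\mathbb E N(T,\lambda)\le C\alpha N^*(\lambda)\cdot\begin{cases}1&s>1/2,\\ \log^2M&s=1/2,\\ M^{1-2s}&s<1/2,\end{cases}$$
*where $C$ depends only on $A_0$ and $s$.*

We begin by fixing a typical value for each rounded estimate. Choose $K\ge4A_0$ with $A_0K^{-s}\le1/4$. With probability at least $1/2$, we have $\hat\lambda_i\in[\lambda_i/K,K\lambda_i]$. On this event $w_i$ takes at most $\log_2K+2$ values. Let $w_i^*$ be the most likely of them, so that $\lambda_i/(4K)\le w_i^*\le K\lambda_i$. The event $w_i\le4^{-m}w_i^*$ implies $\hat\lambda_i\le4^{1-m}K\lambda_i$. Hence, for some $A=A(A_0,s)$ and all $i$ and $m\ge0$,
$$\mathbb Ew_i\le A\lambda_i,\qquad w_i^*\,\mathbb P(w_i=w_i^*)\ge\frac{\lambda_i}A,\qquad\mathbb P(w_i\le4^{-m}w_i^*)\le A4^{-sm}.\tag{5}$$

Let $T^*$ be optimal for $\lambda$, and define
$$\phi_B(i)=\mathbb 1\{N(T^*,i)>B\}+\frac1M,\qquad\Phi(B)=\sum_i\lambda_i\phi_B(i).$$
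Sums over $B$ will range over $1,2,4,\dots,2^L$. The budgets below $gN(T^*,i)$ sum to at most $2gN(T^*,i)$, and all budgets sum to at most $4M$. Since $\lambda(\mathcal I)\le N^*(\lambda)$, we get
$$\sum_BB\,\Phi(B/g)\le6g\,N^*(\lambda)\quad\text{for all }g\ge1.\tag{6}$$
Also $u\le w$, so (1) and (5) show that in every execution of Step 2,
$$\mathbb E\,u(D)\le2A\,\Phi(B).\tag{7}$$

The next lemma is the core of the proof. It says that underestimation by $g^2$ costs only a factor $g$.

**Lemma 3.** *Fix a thread $m$, with $g=2^m$, and a phase $B$. Let $f_i(B)$ be the probability that no tree followed in this phase identifies target $i$ within its budget, when $w_i$ is fixed at $w_i^*/g^2$ and all other variables remain random. Then*
$$\sum_i\lambda_if_i(B)\le4A^2\,\Phi(B/g)+16A^2g\,\Phi(B).$$

*Proof.* Fix $c$ and $b$. Call $i$ *lost* if $i\in D$ and its depth in $\mathtt{Tree}(v,B/g)$ exceeds $\alpha B/g$. Compare two settings of the variables of item $i$:

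- *Hidden:* $w_i=w_i^*/g^2$, $c_i=c$, and $b_i=b$.
- *Typical:* $w_i=w_i^*$ and $c_i\ne c$.

In both settings, $u_i=w_i^*/g^2$ and $v_i=u_i\mathbb 1\{i\in D\}$. So $u$, $D$, and $v$ are the same functions of the other items' variables. By independence, $i$ is lost with the same probability $\ell_i$ in both settings.

By symmetry, $\ell_i$ does not depend on $c$ or $b$. The phase includes the iteration $(c,b)=(c_i,b_i)$, which identifies $i$ unless it is lost. Therefore $f_i(B)\le\ell_i$.

The typical setting has probability $\mathbb P(w_i=w_i^*)/2$, and in it a lost item has $v_i=w_i^*/g^2$. Using (5) and then (1),
$$\sum_i\frac{\lambda_i\ell_i}{2Ag^2}\le\mathbb E\sum_iv_i\mathbb 1\{i\text{ is lost}\}\le2\,\mathbb E\sum_iv_i\phi_{B/g}(i).$$

Non-suspects have $v_i\le w_i/g^2$, so they contribute at most $2A\Phi(B/g)/g^2$ to the right side. Suspects have $v_i=u_i\mathbb 1\{i\in D\}\mathbb 1\{b_i=b\}$, where $b_i$ is independent of $(u,D)$. Since $\phi\le2$, they contribute at most $4\,\mathbb Eu(D)/g$, which is at most $8A\Phi(B)/g$ by (7). Multiplying by $2Ag^2$ proves the claim. □

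*Proof of Theorem 2.* Let $F_{m,B}(i)$ indicate that phase $B$ of thread $m$ fails on target $i$, in the sense of Lemma 3. For every $m$,
$$N(T,i)\le\frac{8\alpha}{p_m}\Big(1+\sum_BB\,F_{m,B}(i)\Big).\tag{8}$$
To see this, note that phase $B$ asks at most $4\alpha B$ questions. If $B_0$ is the first successful phase, the thread needs at most $8\alpha B_0$ questions, and $B_0=1+\sum_{B<B_0}B$. Lemma 1 then gives (8). If every phase fails, the right side exceeds $M$.

We split $\mathbb E\sum_i\lambda_iN(T,i)$ according to the value of $w_i$.

*Case $w_i\ge w_i^*$.* Here $\lambda_i\le Aw_i$ by (5). In thread $0$ we have $u=w$, and failure implies $i\in D$. By (7),
$$\mathbb E\sum_i\lambda_i\mathbb 1\{w_i\ge w_i^*\}F_{0,B}(i)\le2A^2\Phi(B).$$
By (6) and (8), this case contributes at most $8\alpha(1+12A^2)N^*(\lambda)/p_0$.

*Case $w_i=4^{-m}w_i^*$ with $1\le m\le L$.* We use thread $m$. By independence, (5), and (8), the contribution is at most
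$$A4^{-sm}\,\frac{8\alpha}{p_m}\sum_i\lambda_i\Big(1+\sum_BBf_i(B)\Big)\le A4^{-sm}\,\frac{8\alpha}{p_m}\,(1+120A^22^m)\,N^*(\lambda).$$
The last step uses Lemma 3 and (6).

*Case $w_i<4^{-L}w_i^*$.* This has probability at most $A4^{-sL}$, and $N(T,i)\le2^L$. The contribution is at most $A2^{(1-2s)L}N^*(\lambda)$.

Altogether, for a constant $C'$ depending only on $A$,
$$\mathbb EN(T,\lambda)\le C'\alpha N^*(\lambda)\sum_{m=0}^L\frac{2^{(1-2s)m}}{p_m}.$$
The three bounds follow by keeping only the first, second, or third term of (2), respectively. □

### 5.2. Analysis of Algorithms HS\* and HS

Fix a time $t$ and an item $i$, and write $\lambda=\lambda_i(t)$ and $a_k=a_{i,k}$.

**Lemma 4.** *Let the speed be at most $\kappa>0$, and let $G_k=\int_{t-a_k}^t\lambda_i(z)\,dz$. Then $G_k=E_1+\dots+E_k$ for independent standard exponentials $E_j$, and*
$$\frac{1-e^{-\kappa G_k}}\kappa\le\lambda a_k\le\frac{e^{\kappa G_k}-1}\kappa.$$

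*Proof.* We have $\lambda_i(t-z)\ge\lambda/(1+\kappa\lambda z)$ for $z\ge0$. The integrated rate therefore diverges in the past, and the first claim is the usual time change of a Poisson process. Integrating gives $\kappa G_k\ge\ln(1+\kappa\lambda a_k)$, which is the upper bound.

The lower bound is trivial if $\kappa\lambda a_k\ge1$. Otherwise $\lambda_i(t-z)\le\lambda/(1-\kappa\lambda z)$ on $[0,a_k]$, which gives $\kappa G_k\le-\ln(1-\kappa\lambda a_k)$. □

**Theorem 3.** *For every pool, the ratio of $\mathtt{HS}^*$ is $O_\kappa(1)$ for $\kappa<2$, $O(\log^2M)$ for $\kappa=2$, and $O_\kappa(M^{1-2/\kappa})$ for $\kappa>2$. The same bounds hold for $\mathtt{HS}$ with an extra factor $O(\log M)$.*

*Proof.* We may assume $\kappa\ge1$, because increasing $\kappa$ weakens the hypothesis. The estimates (3) are independent across items, so it remains to check their means and tails.

By Lemma 4 and the inequality $1/(1-e^{-x})\le1+1/x$,
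$$\frac1{\lambda a_k}\le\kappa+\frac1{G_k}\le\kappa+\frac1{E_k}.$$
Since $\mathbb E[E_k^{-1/2}]<2$, this gives $\mathbb E\hat\lambda_i\le(\sqrt\kappa+2)^2\lambda$.

Lemma 4 also gives $\lambda a_k\le e^{\kappa G_k}$, so $\lambda/\hat\lambda_i\le e^{\kappa(E_1+E_2/2)}$. Moreover,
$$\mathbb P(E_1+E_2/2\ge x)\le e^{-x}\,\mathbb Ee^{E_2/2}=2e^{-x}.$$
Thus $\mathbb P(\hat\lambda_i\le\lambda/r)\le2r^{-1/\kappa}$. Apply Theorem 2 with $s=1/\kappa$, and with $\alpha=1$ or $\alpha=22\ln M$. □

The geometric mean in (3) matters. The estimate $1/a_1$ has infinite mean, while the tail bound for $1/a_2$ has an extra logarithmic factor.

### 5.3. Analysis of Algorithm CE

An optimal tree cannot be improved by interleaving it with another tree. This limits how badly it can treat the items that the other tree finds quickly.

**Lemma 5.** *Let $T$ minimize $N(T,w)$ for weights $w\ge0$, and let $T'$ be any policy. Write $x_i=N(T,i)$ and $y_i=N(T',i)$. Then*
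$$\sum_iw_iy_i\,(x_i/y_i)^{3/2}\le3\sum_iw_iy_i.$$

*Proof.* For $R>0$, interleave $T$ and $T'$ with shares $R/(R+1)$ and $1/(R+1)$. By Lemma 1, item $i$ gets depth at most $(1+1/R)\min\{x_i,Ry_i\}$. Since $\min\{x_i,Ry_i\}=x_i-(x_i-Ry_i)^+$, the optimality of $T$ gives
$$\sum_iw_i(x_i-Ry_i)^+\le\frac1{R+1}\sum_iw_ix_i.$$
Integrate against $R^{-1/2}\,dR$ over $(0,\infty)$. The left side becomes $\frac43\sum_iw_iy_i(x_i/y_i)^{3/2}$. The right side becomes $\pi\sum_iw_ix_i$, which is at most $4\sum_iw_iy_i$. □

**Theorem 4.** *There is an absolute constant $C$ such that, for every pool, every $k\ge9$, and every $\kappa\le k^{-3/2}$, the ratio of $\mathtt{CE}_k$ is at most $1+C/\sqrt k$.*

*Proof.* We may take $\kappa=k^{-3/2}$. Let $\varepsilon=k^{-1/2}$ and $\lambda=\lambda(t)$. Let $x_i$ and $y_i$ be the depths in the learner's tree and in the clairvoyant's. Set $Z_i=\lambda_i/w_i$ and $e_i=|Z_i-1|$. Since $\sum_iw_i(x_i-y_i)\le0$,
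$$\sum_i\lambda_i(x_i-y_i)\le\sum_i(\lambda_i-w_i)(x_i-y_i)\le\sum_iw_iy_i\,e_i\Big(\frac{x_i}{y_i}+1\Big).$$
For $z\ge0$ we have $e_iz\le\varepsilon z^{3/2}+e_i^3/\varepsilon^2$, as is seen by comparing $e_i$ with $\varepsilon\sqrt z$. Apply this with $z=x_i/y_i$ and with $z=1$. Lemma 5 then gives
$$\sum_i\lambda_i(x_i-y_i)\le\sum_i\lambda_iy_i\,Z_i^{-1}\big(4\varepsilon+2e_i^3/\varepsilon^2\big).\tag{9}$$
The $y_i$ are not random. By Cauchy–Schwarz, it suffices to show that $\mathbb EZ_i^{-2}=O(1)$ and $\mathbb Ee_i^6=O(\varepsilon^6)$.

With $G=G_k$, Lemma 4 gives $(G/k)e^{-\kappa G}\le Z_i\le(G/k)e^{\kappa G}$. Since $\kappa k=\varepsilon$,
$$e_i\le|G/k-1|+\varepsilon\,(G/k)^2e^{\kappa G}.$$
The gamma variable $G$ satisfies $\mathbb E(G/k-1)^6=O(k^{-3})$ and
$$\mathbb E[G^pe^{\theta G}]=(1-\theta)^{-k-p}\,\frac{\Gamma(k+p)}{\Gamma(k)}=O(k^p)$$
for $-2\le p\le12$ and $0\le\theta\le2/k$. As $6\kappa\le2/k$, both moment bounds follow. □

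For $0<\kappa\le1/27$, the choice $k=\lfloor\kappa^{-2/3}\rfloor$ gives the ratio $1+O(\kappa^{1/3})$. For $1/27<\kappa\le1$, that bound follows from Theorem 3.

Theorem 4 also covers a log that starts empty at time $0$. Give weight zero to each item with fewer than $k$ searches. Inequality (9) then holds with both sums restricted to the other items, and at most $kM$ searches are excluded. Hence
$$\mathbf{Reg}(\tau,1+C/\sqrt k)\le kM|\mathcal Q|\quad\text{for all }\tau.$$

## 6. Lower Bounds

The bounds in this section hold for learners that see the entire log, know $\kappa$, and have unlimited computation.

### 6.1. The Ratio

In the *singleton pool* $\{\{i\}:i\in\mathcal I\}$, a policy is a list of the items. The depth of an item is at least the number of items before it.

**Theorem 5.** *For the singleton pool, every learner has ratio $\Omega(M^{1-2/\kappa})$ if $\kappa>2$, and $\Omega(\log M)$ if $\kappa=2$. If $0<\kappa\le1$ and $M\ge3$, its ratio is at least $1+\kappa^{1/3}/32$.*

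*Proof.* Fix $0<\mu_1\le\dots\le\mu_M$, and assign *types* $1,\dots,M$ to the items by a uniformly random permutation. Type $j$ has rate $1/\max\{\mu_j,\kappa z\}$ at time $t-z$, for all real $z$. These rates have speed at most $\kappa$, and $N^*(\lambda(t))\le\sum_jj/\mu_j$.

Take $j<l$. The two rates coincide before time $t-\mu_l/\kappa$. The probability that neither item is searched for between then and $t$ is
$$e^{-2/\kappa}(\mu_j/\mu_l)^{1/\kappa}.$$
On this event, exchanging the types of the two items does not change the law of the log. So the learner lists type $l$ before type $j$ with conditional probability $1/2$. For $\kappa\ge2$, it follows that
$$\mathbb EN(T_t,\lambda(t))\ge\frac1{2e}\sum_{j<l}\frac1{\mu_j}\Big(\frac{\mu_j}{\mu_l}\Big)^{1/\kappa}.$$

For $\kappa>2$, take $\mu_1=1$ and $\mu_j=M^2$ for $j\ge2$. The learner pays $\Omega(M^{1-2/\kappa})$, while $N^*\le2$. For $\kappa=2$, take $\mu_j=j^2$. The learner pays $\Omega(\log^2M)$, while $N^*=O(\log M)$. In each case, some fixed permutation is at least as costly as the average.

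For $\kappa\le1$, let $\varepsilon=\kappa^{1/3}/2$. One of items $1$ and $2$ has constant rate $1$. The other has rate $h(z)=1/(1-(\varepsilon-\kappa z^+)^+)$ at time $t-z$. The remaining items have a constant rate that we let tend to zero.

The relative entropy between the logs of the two possible assignments is
$$\int_0^{\varepsilon/\kappa}(h-1)\ln h\,dz\le\frac{4\varepsilon^3}\kappa=\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. So under one assignment, the more likely item fails to come first with probability at least $1/4$.

Write $h(0)=1+\delta$, so that $\varepsilon\le\delta\le1$. Every list costs at least $3+\delta$, which is the limiting optimum. A list that does not start with the more likely item costs at least $3+2\delta$. The ratio is therefore at least $1+\delta/16$. □

The first construction also shows that uniformly accurate estimation is impossible at any fixed $\kappa>0$. Take $\mu_1=\dots=\mu_{M-1}=1$ and $\mu_M=M^\kappa$. With probability $\Omega_\kappa(1)$, type $M$ and some other type have both been silent since $t-\mu_M/\kappa$, and are then indistinguishable. So with probability $\Omega_\kappa(1)$, any estimator misjudges some rate by a factor at least $M^{\kappa/2}$.

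### 6.2. Cumulative Regret

Theorem 5 makes the learner pay at one instant. To make it pay at all times, we repeat the effect on many time scales at once.

**Theorem 6.** *For every $\kappa>2$ and $C\ge1$, there are a pool and exogenous random rates of speed at most $\kappa$ for which every learner has $\mathbf{Reg}(\tau,C)=\Omega(\tau)$ as $\tau\to\infty$.*

*Proof.* We choose large integers $n$, $K$, and $J$, in this order. Let $d=n^2$ and $\Lambda_j=(Kd)^{d-j}$ for $1\le j\le d$. Implied constants are absolute unless marked otherwise.

*The pool.* The items form $J$ disjoint copies of one structure. Each copy has a *group* of $\Lambda_j$ items for each string of length $j\in\{1,\dots,d\}$ over $\{0,\dots,d-1\}$. These items have *size* $1/\Lambda_j$, so every group has size one. Since $M$ is linear in $J$, we can take $J\ge\lceil\log_2M\rceil$.

Relative to a string $\beta$ of length $d$, a group and its items are

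- *blocked* if the group's string is a prefix of $\beta$;
- *open* if it differs from such a prefix in the last symbol only;
- *dormant* otherwise.

The questions are the subsets of a single copy that either have size at most one, or consist of items that are all open relative to one string. This pool contains the singletons and is closed under subsets.

A group blocked for $\beta$ is open for $\beta'$ only if its length is the first position where $\beta$ and $\beta'$ differ. So, for any $\beta$, *the blocked items in any question have total size at most one*.

*The rates.* At time $t$, we classify the groups by the string with symbols $\beta_j(t)=\lfloor d\,t/\Lambda_j\rfloor\bmod d$. Consider an item whose string $\gamma$ has length $j$, and write $\Lambda=\Lambda_j$. Its *slots* are the intervals on which $\beta_j(t)=\gamma_j$. They have length $\Lambda/d$ and recur with period $\Lambda$.

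*Mark* each slot of each item independently with probability $1/n$. Let $x(t)$ be the distance from $t$ to the item's marked slots, and $y(t)$ the distance to the times at which the item is not dormant. Set
$$\frac1{\lambda_i(t)}=\max\Big\{\min\big\{\Lambda,\ \Lambda/d+\kappa x(t)\big\},\ \kappa y(t)\Big\}.$$
This function is $\kappa$-Lipschitz. A mark affects the rate only within $\Lambda/2$ of its slot. It adds at most $1$ to the integrated rate during the slot, and at most $\kappa^{-1}\ln d$ on each side.

*The learner's cost.* Fix $t$. Let $H$ be the set of blocked items with no search in their own window $[t-\Lambda,t)$, and let $h$ be its total size. Only the current and previous slots of a blocked item affect this window. Both are unmarked with probability at least $1/4$, and then the rate in the window is at most $1/\Lambda$. Hence $\mathbb Eh\ge dJ/(4e)$.

Let $i\in H$, and condition on all marks except that of its current slot. This mark affects the past only inside the window. The likelihood ratio of the log, marked against unmarked, therefore lies in $[e^{-1}d^{-1/\kappa},1]$. So the posterior probability of a mark is at least $e^{-1}d^{-1/\kappa}/n$. A mark gives $\lambda_i(t)=d/\Lambda$, and thus
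$$\mathbb E[\lambda_i(t)\mid\text{log}]\ge e^{-1}n^{1-2/\kappa}\,\mathrm{size}(i).$$

In any policy, an item of depth at most $k$ lies in one of the first $k$ questions of the all-"no" path, or is the leaf of that path. Such items of $H$ have total size at most $k+1$. Therefore
$$\sum_{i\in H}\mathrm{size}(i)\,N(T_t,i)\ge\sum_{k\ge0}(h-k-1)^+\ge\tfrac12\big((h-1)^+\big)^2.$$
By Jensen's inequality, at every time $t$,
$$\mathbb EN(T_t,\lambda(t))=\Omega(n^{1-2/\kappa}d^2J^2).\tag{10}$$

*The clairvoyant's cost.* Call a blocked item *raised* if its current slot is marked, and let $S$ be the total size of the raised items. Then $S\le dJ$, $\mathbb ES=nJ$, and $\operatorname{Var}S\le nJ$. Consider the policy that asks, in order:

1. $J$ questions that cover the open items;
2. at most $2S+J$ questions that cover the raised items, obtained by greedy packing in each copy;
3. the $dJ$ blocked groups;
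4. all remaining groups.

After the first "yes", it finishes by binary search with at most $J$ more questions. We bound its expected cost on each class of items, averaged over a period $\Lambda_1$.

Open items have depth at most $2J$. Their rates are at most $1/\min\{\Lambda,\Lambda/d+\kappa x(t)\}$. The expectation of this bound depends only on $(j,\gamma_j,t)$, and its time average is at most $(1+(1+\ln d)/n)/\Lambda=O(1/\Lambda)$. At any time, each copy has at most one open group for each pair $(j,\gamma_j)$. So open items cost $O(d^2J^2)$.

Raised items have total rate $dS$ and depth at most $2S+3J$. They cost $O(dn^2J^2)=O(d^2J^2)$. The other blocked items have total rate at most $dJ$ and depth $O(dJ)$, so they also cost $O(d^2J^2)$.

An item enters or leaves dormancy only at multiples of $K\Lambda$. While dormant, its rate is at most $\min\{d/\Lambda,1/(\kappa z)\}$, where $z$ is the distance to the nearest such multiple. The time average of this bound is $o(1)/\Lambda$ as $K\to\infty$. The number of groups and the depth of the policy are both $O_n(J)$. So for large $K$, independently of $J$, dormant items cost at most $J^2$.

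The average of $\mathbb EN^*(\lambda(t))$ over each period is thus $O(d^2J^2)$. By (10), the regret grows linearly once $n^{1-2/\kappa}$ exceeds a sufficiently large multiple of $C$. □

## 7. Conclusions and Discussion

We determined how fast exogenous Poisson preferences can drift while a search system stays within a constant factor of a clairvoyant. The critical speed is $\kappa=2$. Below it, two timestamps per item suffice for every question pool. Above it, even the entire log does not suffice for all pools. At every fixed speed $\kappa\ne2$, plain lists have the largest ratio up to a constant.

The threshold comes from a square-root law. An item is underestimated by a factor $r$ with probability about $r^{-1/\kappa}$, and hedging against this error costs a factor about $\sqrt r$. The product is summable over scales exactly when $\kappa<2$. Theorem 5 shows in turn that the condition $s>1/2$ in Theorem 2 is necessary for a constant factor.

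Theorem 2 relies on independence across items. Our results therefore do not cover preferences that react to past searches, or drifting distributions with exactly one search in each discrete step. At $\kappa=2$, a gap remains between $\log M$ and $\log^2M$, and we do not know whether a constant factor is possible on long-run average. The pool in Theorem 6 is very large, and the same question for pools of polynomial size is open.

Finally, the analysis in Section 5 uses little about policies beyond the ability to truncate and interleave them. This suggests studying the same threshold in other adaptive covering problems, where a search may end without revealing the full state.
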